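# On the optimal convergence order of one-dimensional P-algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a fixed threshold, the P-algorithms based on the Wiener model and on a smooth function model are both known to have error $O(n^{-\alpha})$, where $\alpha$ is the exponent of growth of the objective function at its minimizer $x^*$. We determine the best order that each algorithm can reach when the threshold is varied by an arbitrary deterministic rule. The error is taken in the worst case over continuous functions whose excess over the minimum lies between two distinct positive multiples of $|x-x^*|^\alpha$. Let $\beta=2$ for the Wiener model and $\beta=1/2$ for the smooth model. The optimal error is $e^{-\Theta(n)}$ if $\alpha\beta\ge1$ and $\Theta(n^{-\alpha/(1-\alpha\beta)})$ if $\alpha\beta<1$. One explicit threshold sequence, independent of the data and of the class, attains these orders and gives convergence for every continuous function. Nonincreasing thresholds cannot combine the latter property with a geometric worst-case rate.

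**Keywords:** global optimization, statistical models, convergence order, lower bounds.

## 1. Introduction

A P-algorithm evaluates the objective function where, according to a statistical model, the record value is most likely to be improved by at least a threshold $\epsilon$ (Kushner, 1964; Žilinskas, 1981). Its designer must therefore choose both a model and a threshold. Calvin and Žilinskas (2000a) compared the Wiener model with a smooth function model on deterministic objective functions, keeping $\epsilon$ fixed. For a continuous function that grows with exponent $\alpha$ at its unique minimizer, they obtained an error bound of order $n^{-\alpha}$ for both algorithms. The model affects only the constant in their bound.

Faster convergence has been obtained by letting the threshold decrease. Calvin and Žilinskas (2000b) reached the order $n^{-3+\delta}$ for smooth functions. Related algorithms with data-dependent thresholds have error bounds that decrease faster than any power of $n$, although not geometrically, for twice continuously differentiable functions with a nondegenerate minimum (Calvin, Chen and Žilinskas, 2012; Calvin, Gimbutienė, Phillips and Žilinskas, 2018). For Wiener paths, arbitrarily high polynomial orders were established by Calvin, Hefter and Herzwurm (2017).

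Outside the statistical approach, partition methods cover, among other functions, those enclosed between two multiples of $|x-x^*|^\alpha$. Munos (2011) obtained a geometric rate when the smoothness is known and the bound $e^{-c\sqrt n}$ when it is not. Bartlett, Gabillon and Valko (2019) improved the latter to $e^{-cn/\log n}$.

In the present paper the two algorithms of Calvin and Žilinskas (2000a) are left unchanged except for the threshold, and their optimal worst-case orders on these two-sided classes are found. The Wiener model gives geometric convergence exactly when $\alpha\ge1/2$, and the smooth model exactly when $\alpha\ge2$. No differentiability, local unimodality or knowledge of the class is needed. On these classes the result thus also removes the logarithm from the bound of Bartlett, Gabillon and Valko. For smaller $\alpha$ we find the exact polynomial order, which no threshold rule can improve.

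Several ingredients of the threshold sequence are borrowed. The use of both large and small targets in one search is advocated by Gutmann (2001) and Jones (2001). Passing through the scales one after another is the principle of Bartlett, Gabillon and Valko (2019). Sharing the budget among parameter values is a standard device; see Grill, Valko and Munos (2015). The proofs below do not depend on any of these works.

## 2. P-algorithm

Let $f$ be continuous on $[0,1]$, with minimum $M$. The first trial points are $x_0=0$ and $x_1=1$. At step $n\ge1$ the points $x_0,\dots,x_n$ divide $[0,1]$ into $n$ closed subintervals, whose largest length is called the *mesh*. Put
$$M_n=\min_{i\le n}f(x_i),\qquad \Delta_n=M_n-M .$$
Given a threshold $\epsilon_n>0$, the *height* of a trial point $x$ at step $n$ is
$$h(x)=f(x)-M_n+\epsilon_n\ \ge\ \epsilon_n .$$
The *criterion* of a subinterval $[u,v]$ is
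$$\phi=\frac{v-u}{h(u)h(v)}\quad\text{(Wiener model)},\qquad \phi=\frac{2(v-u)}{\sqrt{h(u)}+\sqrt{h(v)}}\quad\text{(smooth model)}. \tag{2.1}$$
Let $(\beta,\kappa)=(2,1)$ for the Wiener model and $(\beta,\kappa)=(1/2,1/2)$ for the smooth model. The algorithm selects the subinterval $[u,v]$ with the largest criterion (the leftmost in case of a tie) and evaluates $f$ at
$$x_{n+1}=u+(v-u)\frac{h(u)^\kappa}{h(u)^\kappa+h(v)^\kappa}. \tag{2.2}$$
We denote the largest criterion by $\phi_n$. For constant $\epsilon_n$ these are the algorithms of Calvin and Žilinskas (2000a); the factor 2 in (2.1) does not affect the selection.

We need three elementary properties. First, if $h_-\le h_+$ are the heights of the endpoints of a subinterval, then
$$\phi\,h_-^\beta\le v-u\le \phi\,h_+^\beta . \tag{2.3}$$
Second, if neither height decreases by more than a factor $Q\ge1$, then $\phi$ increases by at most the factor $Q^\beta$. Third, an endpoint $w$ of smaller height in the selected subinterval is a nearest earlier trial point to $x_{n+1}$, and
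$$|x_{n+1}-w|\ \ge\ \tfrac12\phi_n h(w)^\beta\ \ge\ \tfrac12\phi_n\epsilon_n^\beta . \tag{2.4}$$
Indeed, by (2.1) and (2.2) this distance equals $\phi_nh_-^2h_+/(h_-+h_+)$ for the Wiener model and $\phi_n\sqrt{h_-}/2$ for the smooth model.

A *threshold rule* specifies $\epsilon_n>0$ as a deterministic function of $n$ and the observations already made. It is *convergent* if $\Delta_n\to0$ for every continuous $f$. It is *monotone* if it always produces a nonincreasing sequence.

For $\alpha>0$ and $0<\lambda<\Lambda$, let $\mathcal F=\mathcal F(\alpha,\lambda,\Lambda)$ be the class of continuous functions such that, for some $x^*\in[0,1]$,
$$\lambda|x-x^*|^\alpha\le f(x)-M\le\Lambda|x-x^*|^\alpha,\qquad 0\le x\le1. \tag{2.5}$$
The worst-case error is
$$E_n=\sup_{f\in\mathcal F}\Delta_n .$$
If a continuous function has a unique minimizer and satisfies bounds of the form (2.5) near it, then by compactness it belongs to one of these classes.

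EXAMPLE 2.1 *A twice continuously differentiable function with a unique, interior minimizer and $f''(x^*)>0$ belongs to a class with $\alpha=2$. So does $(x-x^*)^2\bigl(2+\sin(1/(x-x^*))\bigr)$, which is not unimodal in any neighborhood of $x^*$.*

EXAMPLE 2.2 *A continuous function with a unique minimizer, at which the one-sided derivatives are finite and nonzero, belongs to a class with $\alpha=1$.*

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha,\lambda,\Lambda$ and the model. They may change from line to line.

## 3. Asymptotic error bounds

We first define the threshold sequence. For $N=2^i$, $i\ge2$, the steps $N,\dots,2N-1$ form *epoch* $N$. The epoch begins with consecutive blocks of steps
$$A_0,\dots,A_{i-2},\ S_0,\dots,S_{i-2},$$
where $A_j$ and $S_j$ each contain $2^{-j-2}N$ steps. The thresholds are as follows.

- In $A_0$ the threshold is $1/i$.
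- In $A_j$, $j\ge1$, it is $N^{-j/2}$.
- In $S_j$ it starts at $1$ and is halved after every $2^j$ steps.

At steps $1,2,3$, and at the two remaining steps of each epoch, the threshold is $1$.

THEOREM 3.1 *Let the P-algorithm, based on either model, use this threshold sequence.*

*(i) For every continuous $f$ we have $\Delta_n\to0$. If $f$ also has a unique minimizer $x^*$ and $f(x)-M=O(|x-x^*|^\alpha)$, then $n^\alpha\Delta_n\to0$.*

*(ii) On every class $\mathcal F(\alpha,\lambda,\Lambda)$ with $\alpha\beta\ge1$,*
$$E_n\le Ce^{-cn},\qquad n\ge1. \tag{3.1}$$

*(iii) On every class $\mathcal F(\alpha,\lambda,\Lambda)$ with $\alpha\beta<1$,*
$$E_n\le Cn^{-\alpha/(1-\alpha\beta)},\qquad n\ge1. \tag{3.2}$$

The assumptions of Theorem 3.1 in Calvin and Žilinskas (2000a) imply those of part (i). Under their assumptions alone, therefore, the new thresholds replace their positive bound on $\limsup n^\alpha\Delta_n$ by zero. Parts (ii) and (iii) also use the lower bound in (2.5). We show in Section 4 that both orders are optimal.

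The proof counts trial points according to their distance from $x^*$. Write $d(x)=|x-x^*|$, and $d(I)=\min_{x\in I}d(x)$ for an interval $I$. Define *balls* and *shells* in $[0,1]$ by
$$B(R)=\{d\le R\},\qquad Z(\sigma)=\{\sigma<d\le2\sigma\}.$$

LEMMA 3.1 *Consider any set of steps, with arbitrary thresholds, and let $\theta>0$.*

*(a) If $\phi_n\epsilon_n^\beta\ge\theta$ at each of these steps, then at most $1+4R/\theta$ of them place a point in $B(R)$.*

*(b) If at each of these steps $\phi_nh(w)^\beta\ge\theta$ for all existing trial points $w$ with $d(w)\ge\sigma/2$, then at most $6+4\sigma/\theta$ of them place a point in $Z(\sigma)$.*

**Proof.** In (a), the new points are at least $\theta/2$ apart by (2.4). In (b), let $w$ be the nearest earlier point, as in (2.4), to a new point in $Z(\sigma)$. Their distance is at least $\sigma/2$ if $d(w)<\sigma/2$, and at least $\theta/2$ otherwise. The shell consists of at most two intervals of length at most $\sigma$. Each receives at most $1+2\sigma/\min(\sigma,\theta)\le3+2\sigma/\theta$ points. ■

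**Proof of Theorem 3.1.** *Part (i).* Let $\omega=\max f-M$, and let $\tau$ be the mesh at the end of $A_0$ in epoch $N=2^i$. During $A_0$ the mesh is at least $\tau$ and all heights are at most $1+\omega$. Hence $\phi_n\ge\tau(1+\omega)^{-\beta}$ by (2.3). By (2.4), each of the $N/4$ new points is at distance at least $\frac12\tau(1+\omega)^{-\beta}i^{-\beta}$ from all earlier points. Therefore
$$\tau\le 8(1+\omega)^\beta i^\beta/N. \tag{3.3}$$
The mesh tends to zero, and so does $\Delta_n$.

Now suppose that $f-M\le\Lambda d^\alpha$ on $[0,1]$. The growth assumption in (i) gives this for some $\Lambda$. Let $\ell_j$ be the length of a subinterval containing $x^*$ at the end of $A_j$.

At each step of $A_0$, some subinterval containing $x^*$ has length at least $\ell_0$. By (3.3) for the preceding epoch, its heights are at most $2/i$ once $N$ is large. Thus
$$\phi_n\ge\ell_0\,(i/2)^\beta\qquad\text{throughout }A_0. \tag{3.4}$$
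Lemma 3.1(a), with $R=1$ and $\theta=\ell_0/4$, gives $N/4\le1+16/\ell_0$. Consequently, for large $N$,
$$\ell_0\le C/N. \tag{3.5}$$
Since $\omega\le\Lambda$, the estimates (3.3) and (3.5) are uniform over $\mathcal F$.

Fix $R\in(0,1/2)$ and put $\nu=\min\{f(x)-M: d(x)\ge R/2\}$. Uniqueness of the minimizer gives $\nu>0$. For large $N$, throughout $A_0$, the mesh is at most $R/2$ and $\Delta_n\le\nu/2$. The neighbors of a new point outside $B(R)$ then have heights at least $\nu/2$. By (2.4) and (3.4), this point is at distance at least $\frac12\ell_0(\nu i/4)^\beta$ from all earlier points. Counting inside and outside $B(R)$ separately, we obtain
$$\frac N4\le1+\frac{16R+2\,(4/(\nu i))^\beta}{\ell_0}.$$
Thus $\limsup N\ell_0\le64R$. As $R$ is arbitrary, $N\ell_0\to0$. For $2N\le n<4N$ we have $\Delta_n\le\Lambda\ell_0^\alpha$, which proves (i).

*Part (ii).* Let $f\in\mathcal F$ and $b=\alpha\beta-1\ge0$. Choose constants $0<t\le\eta\le1$ such that
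$$\Lambda\eta^\alpha\le\tfrac12,\qquad 2t\,(2^\alpha\Lambda+1)^\beta\le2^{-1/\alpha}\eta .$$
Consider the block $S_j$, where $j$ will be fixed below, and put $W=2^j$. For large $N$ the block consists of $L=4^{-j-1}N$ *stages* of $W$ steps each, numbered $0,\dots,L-1$. The threshold in stage $k$ is $r_k^\alpha$, where $r_k=2^{-k/\alpha}$. In that stage we call $\phi r_k^b$ the *normalized criterion* of a subinterval, and we write $s_n=\phi_nr_k^b$.

We prove the following statement by induction for $0\le k\le L$.

> $(H_k)$ Once $k$ stages have been completed, every subinterval meeting $B(r_k)$ has length at most $\eta r_k$.

This property is preserved by further subdivision. For large $N$, (3.3) shows that the mesh at the start of $S_j$ is at most $t$. This gives $(H_0)$, and it also gives $s_n\le t$ at the first step of the block.

Assume $(H_0),\dots,(H_k)$, where $k<L$. During any stage $l\le k$ we have $\Delta_n\le\Lambda(\eta r_l)^\alpha\le r_l^\alpha/2$. The heights in that stage therefore satisfy
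$$c\,(d+r_l)^\alpha\le f-M+\tfrac12r_l^\alpha\le h\le f-M+r_l^\alpha. \tag{3.6}$$

Suppose first that $s_n\le2t$ at some step of stage $k$. A subinterval meeting $B(r_k)$ has its endpoints in $B(2r_k)$, so its heights are at most $(2^\alpha\Lambda+1)r_k^\alpha$. By (2.3), its length at this step is at most
$$2t\,(2^\alpha\Lambda+1)^\beta r_k\le\eta r_{k+1}.$$
Thus $(H_{k+1})$ holds.

It remains to exclude the possibility that $s_n>2t$ throughout stage $k$. Suppose this happens, and let $m$ be the last step of the stage. Define decreasing levels
$$T_q=t\,\frac{q+2}{q+1}\in(t,2t],\qquad q=0,1,\dots,$$
and let $q\ge0$ be the smallest integer with $s_{m-q}\le T_q$. The first step of the block satisfies such an inequality, so $q$ exists and step $m-q$ belongs to some stage $k'$ of the block. By our supposition $q\ge W$. Also $k-k'\le q/W$.

Call the $q$ steps $m-q+1,\dots,m$ *late*. The minimality of $q$ gives
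$$s_n>T_{q-1}>t\qquad\text{at every late step.} \tag{3.7}$$
We locate the points placed at late steps and then count them.

Put $R=(9q^2/\lambda)^{1/\alpha}r_{k'}$, and let $J$ be the subinterval divided at step $m-q$. Let $I\ne J$ be a subinterval present at that step, with $d(I)\ge R$. At its endpoints $f-M\ge9q^2r_{k'}^\alpha$. By (3.6), its heights are at most $(1+1/(9q^2))(f-M)$ at step $m-q$, and at least $f-M$ at every late step. The factor $r_l^b$ does not increase with $l$, and $\beta\le2$. Hence the normalized criterion of $I$ at a late step is at most
$$T_q\Bigl(1+\frac1{9q^2}\Bigr)^2\le T_q\Bigl(1+\frac1{q(q+2)}\Bigr)=T_{q-1}.$$
By (3.7), $I$ is not selected at any late step. All late points therefore lie in $J$, or in subintervals $I$ of step $m-q$ with $d(I)<R$.

Every subinterval $I$ present at step $m-q$ has length
$$|I|\le2^{1/\alpha}\max\{d(I),r_{k'}\}. \tag{3.8}$$
To see this, take the largest $l\le k'$ with $r_l\ge d(I)$. Then $|I|\le r_l$ by $(H_l)$, and either $l=k'$ or $r_l<2^{1/\alpha}d(I)$.

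By (3.8), the subintervals with $d(I)<\max\{R,r_{k'}\}$ lie in $B(Cq^{2/\alpha}r_{k'})$. If $J$ is not among them, then $d$ varies on $J$ by a factor of at most $1+2^{1/\alpha}$. The late points are consequently covered by $B(r_k)$ and at most
$$C(1+\log q+k-k')$$
of the shells $Z(r_k),Z(2r_k),Z(4r_k),\dots$

At a late step in stage $l$, (3.6) and (3.7) give $\phi_n\epsilon_n^\beta\ge tr_l\ge tr_k$ and, for each trial point $w$,
$$\phi_nh(w)^\beta\ge c\,r_l^{-b}\,(d(w)+r_l)^{b+1}\ge c\,d(w).$$
By Lemma 3.1, the ball and each shell receive at most $C$ late points. It follows that
$$q\le C_1\,(1+\log q+q/W),$$
where $C_1$ does not depend on $j$, $k$ or $N$. Since $q\ge W$ and $(1+\log q)/q$ is decreasing for $q\ge1$, this implies $W\le C_1(2+\log W)$.

Fix $j$ so large that the last inequality is false. The induction is then complete. By $(H_L)$, for all large $N$ and $2N\le n<4N$,
$$\Delta_n\le2^{-L}\le2^{-n/4^{j+2}}.$$
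All choices were uniform over $\mathcal F$. For the remaining $n$ we have $E_n\le\Lambda$, so (3.1) follows.

*Part (iii).* Let $f\in\mathcal F$, and let $j^*$ be the smallest integer with $1+j^*\beta/2\ge1/(1-\alpha\beta)$. We show by induction that, for large $N$,
$$\ell_j\le C\max\bigl\{N^{-1-j\beta/2},\,N^{-1/(1-\alpha\beta)}\bigr\},\qquad 0\le j\le j^*. \tag{3.9}$$
The case $j=0$ follows from (3.5).

Let $1\le j\le j^*$, and write $\epsilon=N^{-j/2}$. Since $j-1<j^*$ and $\beta\le2$, the induction hypothesis gives
$$\ell_{j-1}\le CN^{-1-(j-1)\beta/2}\le C\epsilon^\beta .$$
We can therefore choose $R=C_2\epsilon^\beta$, with a constant $C_2\ge1$, so that $\Delta_n\le\lambda R^\alpha/2$ throughout $A_j$. In this block, trial points with $d(w)\ge R$ satisfy $h(w)\ge\lambda d(w)^\alpha/2$.

Let $\psi$ be the smallest value of $\phi_n$ in $A_j$. By Lemma 3.1, the block places at most $1+C/\psi$ points in $B(2R)$. It places at most $6+C\sigma^{1-\alpha\beta}/\psi$ points in each shell $Z(\sigma)$ with $\sigma=2R,4R,\dots$ and $\sigma<1$. There are at most $C\log N$ such shells, and the sum of $\sigma^{1-\alpha\beta}$ over them is bounded. Hence
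$$2^{-j-2}N\le C(\log N+1/\psi),$$
so $\psi\le C/N$ for large $N$.

At a step with $\phi_n=\psi$, some subinterval containing $x^*$ has length $\ell\ge\ell_j$. By (2.3),
$$\ell\le\psi\,(\epsilon+\Lambda\ell^\alpha)^\beta .$$
If $\Lambda\ell^\alpha\le\epsilon$, then $\ell\le C\epsilon^\beta/N$. Otherwise $\ell^{1-\alpha\beta}\le C/N$. This proves (3.9).

Taking $j=j^*$ gives $\Delta_n\le\Lambda\ell_{j^*}^\alpha\le CN^{-\alpha/(1-\alpha\beta)}$ for $2N\le n<4N$, uniformly over $\mathcal F$. This proves (3.2). ■

The product $\alpha\beta$ has a simple interpretation. A subinterval whose length and distance from $x^*$ are both of order $r$ has criterion of order $r^{1-\alpha\beta}$, provided the threshold and the error are small compared with $r^\alpha$. If $\alpha\beta\ge1$, such subintervals compete with remote ones at every scale. If $\alpha\beta<1$, they cease to compete when $r^{1-\alpha\beta}$ falls below about $1/n$. The next section makes this obstruction precise.

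## 4. Distribution of trial points and lower bounds

Put $\mu=(\lambda+\Lambda)/2$ and use the coordinate $y=x-1/2$. All our lower bounds come from running the algorithm on
$$f_0=\mu|y|^\alpha .$$
When $\alpha\beta<1$, the trial points close to the minimizer of $f_0$ are sparse on a logarithmic scale, however the thresholds are chosen.

THEOREM 4.1 *Let $\alpha\beta<1$ and $A>1$. There is $\sigma\in(0,1/2]$, depending only on $A$, $\alpha$ and the model, with the following property. In any run on $f_0$, with arbitrary positive thresholds, consider those of $x_0,\dots,x_n$ for which*
$$0<|y|\le\sigma n^{-1/(1-\alpha\beta)}.$$
*If two of them lie on the same side of $1/2$, their values of $|y|$ differ by a factor greater than $A$.*

**Proof.** Since $f_0$ takes equal values at $x_0$ and $x_1$, we have $x_2=1/2$ and $M_m=0$ for $m\ge2$. Consider a step $m$ with $2\le m<n$. After a reflection if necessary, the selected subinterval is $[u,v]$ in the coordinate $y$, with $0\le u<v\le1/2$. Let $z$ be the new point.

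Divide all heights by $\mu+\epsilon_m$. This changes neither the selection nor $z$. The rescaled heights satisfy
$$|y|^\alpha\le h(y)\le1,\qquad (u/v)^\alpha\le h(u)/h(v)\le1. \tag{4.1}$$
Some subinterval has length at least $1/n$, so the rescaled criterion of $[u,v]$ satisfies $\phi\ge1/n$. Put
$$\rho=n^{-1/(1-\alpha\beta)},\qquad \xi=nv^{1-\alpha\beta}=(v/\rho)^{1-\alpha\beta}.$$

For the smooth model, $1/n\le\phi\le2v^{1-\alpha/2}$, and so $\xi\ge1/2$. For the Wiener model,
$$\frac{h(u)}{h(v)}=\frac{v-u}{\phi\,h(v)^2}\le\xi,$$
and (2.2) and (4.1) give $z\le u+v\xi\le v(\xi^{1/\alpha}+\xi)$.

In either case, for every $D\ge2$ there is $\xi_0>0$ such that $v\le Dz$ implies $\xi\ge\xi_0$. This in turn implies $z\ge\xi_0^{1/(1-\alpha\beta)}\rho/D$. Hence, for a sufficiently small $\sigma\le1/2$,
$$z\le\sigma\rho\quad\text{implies}\quad v>Dz. \tag{4.2}$$

Suppose that $z\le\sigma\rho$ and $u>0$. Then $v/u>D$. Since $\alpha\kappa\le\alpha\beta<1$, (2.2) and (4.1) yield
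$$\frac zu\ge\frac12\Bigl(\frac vu-1\Bigr)\Bigl(\frac uv\Bigr)^{\alpha\kappa}\ge\frac14D^{1-\alpha\kappa}.$$
Choose $D\ge\max\{2,A\}$ with $D^{1-\alpha\kappa}>4A$, and choose $\sigma$ as in (4.2). Every new point $z\le\sigma\rho$ then has neighbors $u<z/A$ and $v>Az$, including in the case $u=0$. Applying this to the later of two points proves the theorem. ■

THEOREM 4.2 *Fix a class $\mathcal F(\alpha,\lambda,\Lambda)$ and either model. For every threshold rule, even one designed for this class, and every $n\ge1$,*
$$E_n\ge ce^{-Cn}. \tag{4.3}$$
*If $\alpha\beta<1$, then also*
$$E_n\ge cn^{-\alpha/(1-\alpha\beta)}. \tag{4.4}$$
*The bound (4.3) holds for every deterministic method that chooses its trial points from previously observed function values.*

**Proof.** We use the standard device of hiding a lower minimum in an unsampled region. The function
$$g(y)=\mu\,\frac{|y|^\alpha+r^\alpha}{|y-r|^\alpha}$$
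depends only on $y/r$, and tends to $\mu$ as $y/r$ tends to $0$ or $\pm\infty$. Thus there is $K>1$, depending only on the class, such that $\lambda\le g\le\Lambda$ outside
$$G(r)=\{r/K<|y|<Kr\}.$$
Let $0<r\le1/(2K)$. Redefine $g$ by linear interpolation on the two components of $G(r)$, and put
$$f_r=g(y)\,|y-r|^\alpha-\mu r^\alpha .$$
Then $f_r\in\mathcal F$, its minimum is $-\mu r^\alpha$, and $f_r=f_0\ge0$ outside $G(r)$. As long as the run on $f_0$ avoids $G(r)$, it coincides with the run on $f_r$. Therefore
$$E_n\ge\mu r^\alpha\quad\text{if none of }x_0,\dots,x_n\text{ in the run on }f_0\text{ lies in }G(r). \tag{4.5}$$

The $n+2$ sets $G(K^{-2l-1}/2)$, $0\le l\le n+1$, are disjoint. One of them contains none of the $n+1$ trial points, so (4.5) gives (4.3). This argument applies to any deterministic method.

For (4.4), apply Theorem 4.1 with $A=K^6$, and again write $\rho=n^{-1/(1-\alpha\beta)}$. The region $K^{-6}\sigma\rho<|y|<\sigma\rho$ contains at most two trial points, one on each side. It also contains the three disjoint sets $G(K^{-l}\sigma\rho)$, $l=1,3,5$. One of them is unsampled, and (4.5) gives $E_n\ge\mu(K^{-5}\sigma\rho)^\alpha$. ■

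## 5. Monotone thresholds

The sequence of Section 3 returns to large values infinitely often. It is natural to ask how much is lost if, as is customary, the threshold is only allowed to decrease.

THEOREM 5.1 *Consider a class $\mathcal F(\alpha,\lambda,\Lambda)$ with $\alpha\beta\ge1$. When $\alpha\beta>1$, put $p=\alpha^2\beta/(\alpha\beta-1)$.*

*(i) Every convergent monotone rule satisfies*
$$\limsup_{n\to\infty}E_n^{1/n}=1\quad\text{if }\alpha\beta=1,\qquad \limsup_{n\to\infty}n^pE_n=\infty\quad\text{if }\alpha\beta>1.$$

*(ii) There is a convergent monotone rule, independent of the class, such that for $n\ge2$*
$$E_n\le Ce^{-cn/\log n}\quad\text{if }\alpha\beta=1,\qquad E_n\le C(n/\log n)^{-p}\quad\text{if }\alpha\beta>1.$$

The bound in (ii) for $\alpha\beta=1$ is close in spirit to the result of Calvin, Chen and Žilinskas (2012) for smooth functions. It is included to complete the comparison.

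**Proof.** Put $b=\alpha\beta-1$.

*Part (i).* Run the rule on $f_0$, and write $r_n=\epsilon_n^{1/\alpha}$. In this part, constants may also depend on the value of $\epsilon_1$ in this run.

The trial points are dense. Otherwise we could lower $f_0$ below zero inside an unsampled interval, contradicting convergence of the rule. Thus infinitely many new points satisfy $|y|\ge1/4$. The subintervals selected at these steps have lengths tending to zero, and their heights are eventually bounded away from zero. By (2.3), $\phi_n\to0$ along an infinite set $\mathcal N$ of steps.

At any step $m\ge2$, every subinterval $[u,v]$ with $0\le u<v$ in the coordinate $y$ satisfies
$$v-u\le C\phi_m(v+r_m)^{b+1}.$$
Since $v+r_m$ is bounded, there is $\phi^*>0$ such that $\phi_m\le\phi^*$ implies $v-u\le(v+r_m)/2$, and hence $v+r_m\le2(u+r_m)$. The integral of $(y+r_m)^{-b-1}$ over $[u,v]$ is then at most $C\phi_m$. Summing over the subintervals gives
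$$\int_0^{1/2}\frac{dy}{(y+r_m)^{b+1}}\le Cm\phi_m\qquad\text{whenever }\phi_m\le\phi^*. \tag{5.1}$$

For $n\ge3$, let $\delta_n=\min_{2\le m<n}\frac12\phi_m\epsilon_m^\beta$. Since $x_2=1/2$, (2.4) shows that $\delta_n\le1/2$ and that none of $x_0,\dots,x_n$ satisfies $0<|y|<\delta_n$. By (4.5),
$$E_n\ge\mu(\delta_n/K)^\alpha. \tag{5.2}$$

Suppose $b=0$. Then (5.1) gives $\log(1+1/(2r_n))=o(n)$ along $\mathcal N$, so $\epsilon_n\ge e^{-o(n)}$ there. The heights are bounded, so $\phi_m\ge c/m$ for all $m$. Monotonicity now gives $\delta_n\ge c\epsilon_n^\beta/n$. By (5.2), $E_n\ge e^{-o(n)}$ along $\mathcal N$. Since $E_n\le\Lambda$, the first assertion follows.

Suppose $b>0$. The integral in (5.1) is at least $cr_m^{-b}$, so
$$\phi_m\ge\min\{\phi^*,\,cr_m^{-b}/m\}\qquad\text{for all }m\ge2.$$
Since $\epsilon_m^\beta=r_m^{b+1}$, monotonicity gives $\delta_n\ge c\min\{r_n^{b+1},\,r_n/n\}$. Along $\mathcal N$, (5.1) also gives $nr_n^b\ge c/\phi_n\to\infty$, so this minimum is eventually $r_n/n$. As $p=\alpha+\alpha/b$, (5.2) yields
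$$n^pE_n\ge c\,(nr_n^b)^{\alpha/b}\to\infty\qquad\text{along }\mathcal N.$$

*Part (ii).* The rule works in stages $k=1,2,\dots$ Stage $k$ uses the threshold $2^{-k}$ and ends with its first step at which
$$\phi_n\le t_k:=1/\log(k+2).$$
By Lemma 3.1(a), the stage has at most $2+4\cdot2^{k\beta}/t_k$ steps. At its end the mesh is at most $t_k(1+\omega)^\beta$, where $\omega=\max f-M$. The rule is therefore convergent.

Let $f\in\mathcal F$, and now write $r_k=2^{-k/\alpha}$. At the last step of stage $k$, a subinterval containing $x^*$ has length
$$\ell\le t_k(2^{-k}+\Lambda\ell^\alpha)^\beta .$$
If $\Lambda\ell^\alpha>2^{-k}$, this gives $\ell\le t_k(2\Lambda)^\beta\ell$, which is impossible for large $k$. Thus $\ell\le4t_kr_k^{b+1}$ for large $k$. Applying this to the preceding stage and using $t_k\to0$, we find a constant $k_0$ such that
$$\Delta_n\le\tfrac12r_k^{\alpha(b+1)}\le\tfrac12r_k^\alpha\qquad\text{throughout each stage }k\ge k_0. \tag{5.3}$$
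In these stages $h\ge\lambda d^\alpha$. The earlier stages contain at most $C$ steps in total.

Let step $n$ belong to stage $k\ge k_0$. Every step of stages $k_0,\dots,k$, except the last step of each, has largest criterion above $t_k$ and threshold at least $r_k^\alpha$. By Lemma 3.1, these steps place at most $1+4r_k^{-b}/t_k$ points in $B(r_k)$. They place at most $6+C\sigma^{-b}/t_k$ points in each shell $Z(\sigma)$ with $\sigma=r_k,2r_k,\dots$ and $\sigma<1$. There are at most $Ck$ such shells, so
$$n\le Ck/t_k\quad\text{if }b=0,\qquad n\le Cr_k^{-b}/t_k\quad\text{if }b>0.$$
Finally, $k\le n$ gives $1/t_k\le\log(n+2)$. Substitution in (5.3) proves (ii). ■

For the classes of Examples 2.1 and 2.2, the results give the following best worst-case orders.

| Class | Model | Convergent monotone rules | Arbitrary rules |
|---|---|---|---|
| $\alpha=2$ | Wiener | $n^{-8/3}$, up to logarithms | $e^{-\Theta(n)}$ |
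| $\alpha=2$ | smooth | $e^{-cn/\log n}$ attainable, geometric impossible | $e^{-\Theta(n)}$ |
| $\alpha=1$ | Wiener | $n^{-2}$, up to logarithms | $e^{-\Theta(n)}$ |
| $\alpha=1$ | smooth | no better than $n^{-2}$ | $\Theta(n^{-2})$ |

## 6. Conclusions

On classes with two-sided power growth, the statistical model determines the order of convergence that a P-algorithm can reach. With unrestricted thresholds, both models give geometric convergence for $\alpha\ge2$, while the Wiener model has a strictly better order for every $\alpha<2$. A single predetermined threshold sequence attains all these orders. With convergent monotone rules, the smooth model has the better order for $\alpha\ge2$.

The lower bounds concern the worst case over a class, and the unfavorable function may depend on $n$. The constants in the upper bounds have not been optimized, and the best constant in the geometric exponent remains open.
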